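# Polynomial-Time Sparsistency at Weak Signals for Graph Partitions without Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise constant signal on a graph with $n$ vertices is observed in Gaussian noise of known variance $\sigma^2$. Sharpnack, Rinaldo and Singh showed that the edge lasso finds the pieces exactly when they have no bottlenecks, as measured by a parameter $\rho$, and the signal is strong relative to their sizes and Laplacian spectra. We remove the spectral requirement by changing the estimator. On every graph, if each piece has at least $m$ vertices and bottleneck parameter at most $\rho$, a polynomial-time estimator has, with high probability, sup-norm error
$$O\left(\sigma\sqrt{\frac{\log n}{\min\{m,\ e^{c/\rho^2}\}}}\right),$$
where $c>0$ is an absolute constant. It is therefore sparsistent once the jumps exceed a constant multiple of this quantity. The number of pieces, their relative sizes and their values are unrestricted and unknown.

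The bound is the oracle rate $\sigma\sqrt{(\log n)/m}$ when $\rho\le\sqrt{c/\log m}$. In contrast, the edge lasso can need jumps of order $\sigma\rho\sqrt{\log n}$ however it is tuned. With exhaustive search, the oracle rate holds for every fixed $\rho<1/4$. Our theorem also covers some pieces that do have bottlenecks, such as halves of the hypercube. It gives no improvement on paths or planar grids.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, and suppose that we observe
$$y=\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
with $\sigma$ known. Deleting the edges across which $\beta$ changes leaves a collection $\mathcal A$ of connected *pieces*. Let $\delta$ be the smallest absolute change across a deleted edge, and call $\delta/\sigma$ the signal-to-noise ratio (SNR). Write $D$ for the edge-vertex incidence matrix of an orientation of $G$.

**Definition 1.1.** Along a sequence of problems, an estimator $\hat\beta$ is *sparsistent* if $\mathbb P\{\operatorname{sign}(D\hat\beta)=\operatorname{sign}(D\beta)\}\to1$ for some choice of its tuning parameters.

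Two benchmarks frame the problem. Thresholding the differences $Dy$ works at an SNR of order $\sqrt{\log n}$. An oracle that averages $y$ over the true pieces works at order $\sqrt{(\log n)/m}$, where $m$ is the size of the smallest piece.

Sharpnack, Rinaldo and Singh [19] asked where the graph version of the fused lasso [20], which they named the edge lasso, falls between these benchmarks. Their guarantee requires a small bottleneck parameter $\rho(A)$ for each piece, and an SNR above a quantity involving the pseudoinverse of the Laplacian. They noted that in their main positive example the pieces can be found by cutting the graph before seeing any data. They then asked whether the edge lasso can outperform both thresholding and such a priori cuts. We study the question behind theirs: how weak a signal can be localized exactly, and efficiently, when the pieces are only known to have no bottlenecks?

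Most later theory for general graphs concerns squared error [8, 11]. The closest work on localization is that of Yu, Madrid Padilla and Rinaldo [22]. They bound the number of misclassified vertices for a polynomial-time method when the partition is known to have two parts. If the number of parts is unknown, their condition is at least as strong as the one for thresholding. Pointwise results for the edge lasso itself include a representation of its fitted values on any graph [5] and error bounds on the planar grid [23]. In the algorithms literature, noisy labels have been used to improve approximate solutions of cut and clustering problems [6, 9], and stable instances of some cut problems can be solved exactly without data [14].

We introduce the *filtered edge lasso*, which combines a semidefinite program that depends only on the graph with repeated calls to the edge lasso. The table gives the order of the SNR for pieces with $|A|\ge m$ and $\rho(A)\le\rho$.

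| Method | SNR | Time |
|---|---|---|
| Edge thresholding [19] | $\sqrt{\log n}$ suffices | polynomial |
| Edge lasso (Section 5.1) | $\rho\sqrt{\log n}$ is needed on some graphs, for $2/\sqrt n\le\rho\le1$ | polynomial |
| Filtered edge lasso (Corollary 5.4) | $\sqrt{(\log n)/\min\{m,e^{c/\rho^2}\}}$ suffices | polynomial |
| A priori cuts (Theorem 2.1) | $\sqrt{(\log n)/m}$ suffices, for fixed $\rho<1/4$ | exponential |

Thus a worst-case dependence on $\rho$ that is at best linear becomes exponentially small, until the oracle rate is reached. Theorem 5.3 gives the general statement.

Several ingredients are borrowed. Certifying connectivity by flows comes from Arora, Rao and Vazirani [2], and capturing sparse cuts in a low-dimensional space is familiar from [1]. The exponent $1/\rho^2$ comes from the structure theorem of [2, 12], in the form for uncrowded point sets used by Manurangsi and Trevisan [15]. Fitting a vector whose residuals resemble noise is in the spirit of [7].

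These tools control averages, whereas sparsistency requires accuracy at every vertex of every piece. Three steps bridge the gap:

- a semidefinite program whose global optimum is nearly optimal on every set with small boundary (Lemma 3.1);
- a matrix-valued residual test that controls all such sets at once (Lemma 4.1);
- an iteration that halves the sup-norm error in each round (Theorem 4.3).

### 1.1 Mathematical Preliminaries

For $C\subseteq V$, let $\partial C$ be the set of edges with exactly one end in $C$, let $1_C$ be the indicator of $C$, and write $x(C)=\sum_{v\in C}x_v$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The semidefinite order is $\preceq$.

Fix a connected set $A$. For $C\subseteq A$, let $\operatorname{in}(C)$ count the edges from $C$ to $A\setminus C$, and let $\operatorname{out}(C)$ count those from $C$ to $V\setminus A$. Their sum is $|\partial C|$. The bottleneck parameter of [19] is
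$$\rho(A)=\max_{\emptyset\ne C\subsetneq A}\frac{|A\setminus C|}{|A|}\cdot\frac{\operatorname{out}(C)}{\operatorname{in}(C)},\tag{1}$$
with $\rho(A)=0$ for a single vertex. We measure the boundary of $A$ by
$$h(A)=\frac{|\partial A|}{|A|},\qquad H(A)=\max_{\emptyset\neq C\subseteq A}\frac{\operatorname{out}(C)-\frac12\operatorname{in}(C)}{|C|}\ \ge h(A).$$
For $|A|\ge2$, we measure its connectivity by
$$\phi(A)=\min_{\substack{C\subseteq A\\ 0<|C|\le|A|/2}}\frac{\operatorname{in}(C)}{|C|},\qquad \phi_K(A)=\min_{\substack{C\subseteq A\\0<|C|\le K}}\frac{|\partial C|}{|C|},\qquad \kappa(A)=\|D_AL_A^\dagger\|_{2,\infty}.$$
Here $D_A$ and $L_A=D_A^\top D_A$ belong to the induced graph $G[A]$, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The quantity $\kappa$ is the spectral quantity of [19].

**Lemma 1.2.** *For connected $A$ with $|A|\ge2$, we have $h(A)\le2\rho(A)\phi(A)$. If $\rho(A)\le1/4$, then $H(A)\le2h(A)$.*

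*Proof.* Let $0<|C|\le|A|/2$. Applying (1) to $A\setminus C$ and to $C$ shows that $|C|\operatorname{out}(A\setminus C)/|A|$ and $|C|\operatorname{out}(C)/|A|$ are each at most $\rho(A)\operatorname{in}(C)$. Their sum is $h(A)|C|$, which proves the first claim.

For these sets, (1) also gives $\operatorname{out}(C)\le2\rho(A)\operatorname{in}(C)$, which is at most $\operatorname{in}(C)/2$ when $\rho(A)\le1/4$. For larger sets, $\operatorname{out}(C)\le|\partial A|\le2h(A)|C|$. □

## 2 A Priori Graph Cuts

We first ignore computation. When $\rho<1/4$, the graph alone always supplies suitable sets over which to average. The observation made in [19] about one example is therefore a general phenomenon.

**Theorem 2.1.** *Given $m$ and $\rho<1/4$, there is an estimator with the following property. If every piece has $|A|\ge m$ and $\rho(A)\le\rho$, then with probability at least $1-2/n$,*
$$\|\hat\beta-\beta\|_\infty\le\frac{4\sigma}{1-4\rho}\sqrt{\frac{\log n}{m}}.$$

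*Proof.* Call a connected set *good* if it satisfies the two conditions. Let $B_v$ be a smallest good set containing $v$. We claim that every good $A\ni v$ satisfies $|B_v\setminus A|\le\rho|B_v|$.

Write $B=B_v$, and assume $B\not\subseteq A$. Since $|B|\le|A|$, the set $A\setminus B$ is nonempty too. Let $e_A$ and $e_B$ count the edges from $A\cap B$ to $A\setminus B$ and to $B\setminus A$, respectively. Both are positive by connectivity. Taking $C=A\cap B$ in (1), once for each set, gives
$$\frac{|A\setminus B|}{|A|}e_B\le\rho e_A,\qquad\frac{|B\setminus A|}{|B|}e_A\le\rho e_B.$$
The two fractions therefore have product at most $\rho^2$. The second is the smaller, which proves the claim.

Put $\tau=2\sigma\sqrt{(\log n)/m}$. Let $\hat\beta$ be any vector that is constant on the parts of some partition into good sets and satisfies $|(y-\hat\beta)(B_v)|\le\tau|B_v|$ for all $v$. By a union bound, $\beta$ is such a vector with probability at least $1-2/n$.

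On this event, let $v$ maximize the absolute value of $\xi=\hat\beta-\beta$. By the claim, $\xi$ equals $\xi_v$ on at least a fraction $1-2\rho$ of $B_v$. Hence $(1-4\rho)|\xi_v|\le|\xi(B_v)|/|B_v|\le2\tau$. □

This estimator searches over all subsets and partitions. The next section avoids the search.

## 3 The Filtered Edge Lasso

Denote the edge lasso by
$$\operatorname{EL}_\lambda(x)=\arg\min_g\ \tfrac12\|x-g\|^2+\lambda\|Dg\|_1 .$$
Fix $k\ge2$, the factor by which we hope to reduce the noise variance.

A *$\Lambda$-flow* $f$ assigns weights $f_P\ge0$ to the simple paths of $G$, with total weight at most $\Lambda$ through each edge. Put
$$L_f=\sum_Pf_P(1_u-1_v)(1_u-1_v)^\top,$$
where $u,v$ are the ends of $P$. A path with exactly one end in $C$ uses an edge of $\partial C$, so
$$1_C^\top L_f1_C\le\Lambda|\partial C|.\tag{2}$$
Consider the following program over $\Lambda$-flows $f$, vectors $s\ge0$ and symmetric matrices $Q$:
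$$\min\ \sum_v(s_v+kQ_{vv})\quad\text{subject to}\quad0\preceq Q\preceq I,\qquad I-Q\preceq L_f+\operatorname{diag}(s).\tag{3}$$
The matrix $Q$ is a filter. Its small diagonal suppresses noise, while the last constraint makes it nearly preserve indicators of sets with small boundary, up to the slack $s$.

Fix an optimal solution, and let $t^\Lambda_v=s_v+kQ_{vv}$ be its cost at $v$. Let $\operatorname{val}_\Lambda(C)$ be the value of (3) for the induced graph $G[C]$. Taking $s=1$ and $Q=0$ shows that $\operatorname{val}_\Lambda(C)\le|C|$.

**Lemma 3.1.** *For every $C\subseteq V$, $\ |t^\Lambda(C)-\operatorname{val}_\Lambda(C)|\le4\Lambda|\partial C|$.*

*Proof.* Let $f'$ retain the paths contained in $C$. For $v\in C$, let $w_v$ be the total weight of the other paths that end at $v$. Each of those paths meets $\partial C$, so $w(C)\le2\Lambda|\partial C|$. For $x$ supported on $C$, the inequality $(x_u-x_v)^2\le2x_u^2+2x_v^2$ gives
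$$x^\top L_fx\le x^\top L_{f'}x+2\sum_{v\in C}w_vx_v^2 .$$
Thus $f'$, the slack $s+2w$ on $C$, and the principal submatrix $Q_{CC}$ are feasible for $G[C]$. This proves $\operatorname{val}_\Lambda(C)\le t^\Lambda(C)+4\Lambda|\partial C|$.

The direct sum of solutions for $C$ and $V\setminus C$ is feasible for $G$. Applying the bound just proved to $V\setminus C$, we get
$$t^\Lambda(V)\le\operatorname{val}_\Lambda(C)+t^\Lambda(V\setminus C)+4\Lambda|\partial C|,$$
which is the other inequality. □

Let $\mathcal L$ be the set of integer powers of two in $[1/n,n^3]$. For each $\Lambda\in\mathcal L$, write $q_v$ for column $v$ of the corresponding $Q$, and define
$$Z_\Lambda(x)=\sum_{v:\ t^\Lambda_v\le1}x_v\,q_vq_v^\top .$$

The **filtered edge lasso** with parameters $k$ and $\tau>0$ starts from $\hat\beta=y$. For $j=\lceil\log_2\sqrt k\rceil,\dots,1,0$, it sets $R=32\tau2^j$ and performs the following round.

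1. Choose $b$ to minimize $\max_{\Lambda\in\mathcal L}\|Z_\Lambda(y-b)\|$ subject to $\|b-\hat\beta\|_\infty\le R/2$.
2. For each $\Lambda\in\mathcal L$, compute the two fits $g^{\Lambda,\pm}=\operatorname{EL}_{2400R\Lambda}(b\pm33R\,t^\Lambda)$.
3. For each $v$, find the smallest $\Lambda$ with $g^{\Lambda,+}_v-g^{\Lambda,-}_v\le R/4$, and replace $\hat\beta_v$ by the mean of these two numbers. If there is no such $\Lambda$, leave $\hat\beta_v$ unchanged.

Step 3 lets different pieces use different scales. Each piece needs only one scale at which both its boundary and its cost in (3) are small.

**Definition 3.2.** Put $\alpha=10^{-6}$. A piece $A$ is *$k$-resolvable* if some $\Lambda_A\in\mathcal L$ satisfies $\Lambda_AH(A)\le\alpha$ and
$$\operatorname{val}_{\Lambda_A}(C)\le\alpha|C|+4\Lambda_A|\partial C|\qquad\text{for all }C\subseteq A.\tag{4}$$

## 4 Deterministic Recovery

The rows of $Q$ may have negative entries and large $\ell_1$ norm, so applying $Q$ directly to $y$ could let other pieces contaminate a small one. The quadratic form of $Z_\Lambda$ instead uses the weights $(Q1_C)_v^2$. These are close to $1_C$ in $\ell_1$ whenever $Q1_C$ is close to $1_C$ in $\ell_2$.

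**Lemma 4.1.** *If $\|\xi\|_\infty\le R$ and $\|Z_\Lambda(\xi)\|\le R/16$, then for every $C\subseteq V$,*
$$|\xi(C)|\le\tfrac3{32}R|C|+33R\,t^\Lambda(C)+32R\Lambda|\partial C|.$$

*Proof.* Let $x=1_C$ and $w=Qx$. By (2) and (3),
$$\|x-w\|^2\le x^\top(I-Q)x\le\Lambda|\partial C|+t^\Lambda(C).$$
Since $\|x+w\|\le2\sqrt{|C|}$, it follows that
$$\sum_v|x_v^2-w_v^2|\le2\sqrt{|C|}\,\|x-w\|\le\tfrac1{32}|C|+32\big(\Lambda|\partial C|+t^\Lambda(C)\big).$$
We also have
$$\Big|\sum_{v:\,t^\Lambda_v\le1}\xi_vw_v^2\Big|=|x^\top Z_\Lambda(\xi)x|\le\tfrac1{16}R|C|.$$
Finally, at most $t^\Lambda(C)$ vertices of $C$ have $t^\Lambda_v>1$. Combining these three bounds with $\xi(C)=\sum_v\xi_vx_v^2$ gives the result. □

The edge lasso converts such bounds on sums into pointwise bounds. The next lemma is a standard level-set argument, and also follows from [5, Theorem 1.1]. It makes no assumption on the input outside $A$.

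**Lemma 4.2.** *Let $\mu\in\mathbb R$, and suppose that $x(C)\le\mu|C|+\frac\lambda4|\partial C|$ for all $C\subseteq A$. Then $\operatorname{EL}_\lambda(x)\le\mu+\frac54\lambda H(A)$ on $A$.*

*Proof.* Let $g=\operatorname{EL}_\lambda(x)$, and let $C$ be the subset of $A$ on which $g$ attains its maximum over $A$. Optimality gives $x-g=\lambda D^\top z$, where $\|z\|_\infty\le1$ and $z_e=\operatorname{sign}(Dg)_e$ whenever $(Dg)_e\ne0$.

Sum this identity over $C$. Each edge to $A\setminus C$ contributes $\lambda$, and each edge to $V\setminus A$ contributes at least $-\lambda$. Hence
$$g(C)\le\mu|C|+\lambda\big(\tfrac54\operatorname{out}(C)-\tfrac34\operatorname{in}(C)\big)\le\big(\mu+\tfrac54\lambda H(A)\big)|C|.\qquad\square$$

Since $\operatorname{EL}_\lambda(-x)=-\operatorname{EL}_\lambda(x)$, the corresponding lower bound holds as well.

**Theorem 4.3.** *Suppose that every piece is $k$-resolvable and that*
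$$\|\epsilon\|_\infty\le\tau\sqrt k,\qquad\max_{\Lambda\in\mathcal L}\|Z_\Lambda(\epsilon)\|\le\tau.\tag{5}$$
*Then the filtered edge lasso satisfies $\|\hat\beta-\beta\|_\infty\le8\tau$.*

*Proof.* By (5), the error before the first round is at most $R/2$. We show that any round that starts with error at most $R/2$ ends with error at most $R/4$. This suffices, because $R$ halves between rounds and its last value is $32\tau$.

In such a round, $\beta$ is feasible in Step 1. Therefore $\xi=b-\beta$ satisfies $\|\xi\|_\infty\le R$ and $\|Z_\Lambda(\xi)\|\le2\tau\le R/16$ for all $\Lambda\in\mathcal L$. So Lemma 4.1 applies at every scale.

Fix a piece $A$, on which the signal has value $\beta_A$. For any $\Lambda\le\Lambda_A$ in $\mathcal L$ and any $C\subseteq A$,
$$(b-33Rt^\Lambda)(C)\le\big(\beta_A+\tfrac3{32}R\big)|C|+32R\Lambda|\partial C|.$$
With $\lambda=2400R\Lambda$, we have $\lambda/4=600R\Lambda$ and $\frac54\lambda H(A)\le3000\alpha R$. Lemma 4.2 and its reflection give
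$$g^{\Lambda,-}\le\beta_A+R/8,\qquad g^{\Lambda,+}\ge\beta_A-R/8\qquad\text{on }A,\text{ for all }\Lambda\le\Lambda_A.\tag{6}$$

At $\Lambda=\Lambda_A$, Lemma 3.1 and (4) give $t^\Lambda(C)\le\alpha|C|+8\Lambda|\partial C|$ for $C\subseteq A$. Lemma 4.1 then yields
$$(b+33Rt^\Lambda)(C)\le\big(\beta_A+\tfrac3{32}R+66\alpha R\big)|C|+560R\Lambda|\partial C|.$$
Since $\frac3{32}+3066\alpha<\frac18$, Lemma 4.2 gives $g^{\Lambda_A,+}\le\beta_A+R/8$ on $A$. By symmetry, $g^{\Lambda_A,-}\ge\beta_A-R/8$ on $A$.

Thus $\Lambda_A$ passes the test in Step 3 at every $v\in A$, and the selected scale is at most $\Lambda_A$. At the selected scale,
$$g^{\Lambda,+}_v-R/8\le\hat\beta_v\le g^{\Lambda,-}_v+R/8 .$$
Together with (6), this gives $|\hat\beta_v-\beta_A|\le R/4$. □

**Remark 4.4 (Running time).** For $k\le n$ there are $O(\log n)$ scales and rounds. The matrix $L_f$ depends only on the total weight joining each pair of vertices. The usual edge formulation of multicommodity flow therefore makes (3) a semidefinite program of polynomial size. Step 1 minimizes a convex function over a box, and the edge lasso is computable by parametric maximum flow [4].

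Exact semidefinite optimization is unnecessary. A feasible solution of (3) within $\alpha$ of the optimum adds at most $\alpha$ to the upper bound on $t^\Lambda(C)$. Solving Step 1 within $\tau/2$ adds at most $R/64$ to $\|Z_\Lambda(\xi)\|$. The proof still applies, since $\frac3{32}+\frac1{64}+3132\alpha<\frac18$.

## 5 Noisy Recovery

It remains to verify (5) for Gaussian noise and to identify resolvable pieces.

**Lemma 5.1.** *With $\tau=4\sigma\sqrt{(\log n)/k}$, condition (5) holds with probability at least $1-n^{-2}$.*

*Proof.* For fixed symmetric $n\times n$ matrices $M_v$ and independent standard normal variables $\gamma_v$, the matrix Gaussian series inequality [21, Theorem 4.1] states that
$$\mathbb P\Big\{\Big\|\sum_v\gamma_vM_v\Big\|\ge u\Big\}\le2n\exp\Big(-\frac{u^2}{2\|\sum_vM_v^2\|}\Big).$$
The solutions of (3) do not depend on the data. If $t_v^\Lambda\le1$, then $\|q_v\|^2=(Q^2)_{vv}\le Q_{vv}\le1/k$. Summing over these vertices gives $\sum_v(q_vq_v^\top)^2\preceq Q^2/k\preceq I/k$.

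Each scale thus violates (5) with probability at most $2n^{-7}$. The same bound holds for the condition on $\|\epsilon\|_\infty$. There are at most $4\log_2n+1$ scales, and a union bound finishes the proof. □

**Proposition 5.2.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $k\ge2$. A piece with $|A|\ge k/c_0$ is $k$-resolvable if at least one of the following holds:*

*(a) $H(A)\sqrt{\log k}\le c_0\,\phi(A)$;*

*(b) $H(A)\log k\le c_0\,\phi_{k/c_0}(A)$;*

*(c) $H(A)\,\kappa(A)\sqrt k\le c_0$.*

The proof is in Section 7. We can now state the main result.

**Theorem 5.3.** *Let $k\ge2$. Suppose that every piece has at least $k/c_0$ vertices and satisfies one of (a), (b), (c), not necessarily the same one for each piece. Run the filtered edge lasso with $\tau=4\sigma\sqrt{(\log n)/k}$. It takes polynomial time, and with probability at least $1-n^{-2}$,*
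$$\|\hat\beta-\beta\|_\infty\le\eta_k:=32\sigma\sqrt{\frac{\log n}{k}}.$$
*On this event, every edge with $|(D\hat\beta)_e|>2\eta_k$ is a true jump and has the correct sign. If $\delta>4\eta_k$, then deleting these edges and averaging $\hat\beta$ over the remaining components gives a sparsistent estimator.*

*Proof.* The error bound and running time follow from Theorem 4.3, Remark 4.4, Lemma 5.1 and Proposition 5.2. Each edge difference is then estimated within $2\eta_k$, which proves the second claim. If $\delta>4\eta_k$, exactly the true jumps are deleted, so the components are the pieces. Averaging within them keeps the error at most $\eta_k$, and hence preserves the signs. □

**Corollary 5.4.** *There are absolute constants $c,C_0>0$ and a polynomial-time estimator, using only $G$, $y$ and $\sigma$, with the following property. If every piece has $|A|\ge m$ and $\rho(A)\le\rho$, where $\rho>0$, then with probability at least $1-1/n$,*
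$$\|\hat\beta-\beta\|_\infty\le\eta:=C_0\,\sigma\sqrt{\frac{\log n}{\min\{m,\ e^{c/\rho^2}\}}}.$$
*If $\delta>4\eta$, thresholding the edge differences at $2\eta$ and averaging is sparsistent.*

*Proof.* We choose $k$ by Lepski's method [13]. For $k\in\{2,4,8,\dots\}$ up to $n$, let $\hat\beta^{(k)}$ be the estimator in Theorem 5.3. Put $\hat\beta^{(1)}=y$, whose error is at most $\eta_1$ with probability at least $1-n^{-2}$. Output $\hat\beta^{(\hat k)}$, where $\hat k$ is the largest of these indices such that
$$\|\hat\beta^{(\hat k)}-\hat\beta^{(j)}\|_\infty\le2\eta_j\qquad\text{for all indices }j\le\hat k .$$

Let $k^\circ$ be the largest index for which the hypotheses of Theorem 5.3 hold, or $1$ if there is none. Those hypotheses persist when $k$ decreases. With probability at least $1-1/n$, therefore, each $\hat\beta^{(j)}$ with $j\le k^\circ$ has error at most $\eta_j$. On this event $\hat k\ge k^\circ$, and the output has error at most $3\eta_{k^\circ}$.

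Set $c=c_0^2/16$ and $k^*=\min\{c_0m,e^{c/\rho^2}\}$. If $k^*\ge2$, then $\rho\le1/4$, and Lemma 1.2 gives
$$H(A)\sqrt{\log k^*}\le4\rho\,\phi(A)\sqrt{\log k^*}\le c_0\phi(A).$$
So (a) holds at $k^*$, and $k^\circ\ge k^*/2$. The last inequality is trivial if $k^*<2$. This proves the error bound, and sparsistency follows as in Theorem 5.3. □

For pieces with $\rho(A)\le1/4$, condition (c) similarly gives sparsistency at an SNR of order
$$\sqrt{\log n}\,\max_{A\in\mathcal A}\max\{h(A)\kappa(A),\,|A|^{-1/2}\}.$$
The same estimator thus retains the spectral term of [19, Theorem 5.3]. Our size term carries a factor $\sqrt{\log n}$ that does not appear there.

### 5.1 Examples

To compare with the edge lasso, we use a lower bound that allows its penalty to be chosen with full knowledge of $\beta$ and $y$. Let $\Delta_{\max}$ be the largest degree.

**Proposition 5.5.** *Suppose that there are two pieces $A,B$, each of size $n/2$, with $\beta_A=\beta_B+\delta$. Put $\theta=h(A)/\Delta_{\max}$. If $\theta\ge n^{-1/2}$ and $\delta/\sigma\le\theta\sqrt{\log n}$, then as $n\to\infty$,*
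$$\mathbb P\{\operatorname{sign}(D\operatorname{EL}_\lambda(y))=\operatorname{sign}(D\beta)\text{ for some }\lambda\ge0\}\to0.$$

*Proof.* Suppose that the signs are correct. Summing the optimality conditions over each piece shows that the fitted values are $\bar y_A-\lambda h(A)$ and $\bar y_B+\lambda h(A)$, where bars denote averages. Hence $\bar y_A-\bar y_B>2\lambda h(A)$.

Each residual has absolute value at most $\lambda\Delta_{\max}$, so $\max_A\epsilon-\min_A\epsilon\le2\lambda\Delta_{\max}$. With probability tending to one, this range exceeds $2\sigma\sqrt{\log n}$. Success then forces
$$\bar\epsilon_A-\bar\epsilon_B>2\theta\sigma\sqrt{\log n}-\delta\ge\sigma\sqrt{(\log n)/n}.$$
The left side is centered normal with variance $4\sigma^2/n$, so this event has vanishing probability. □

**Two cliques.** Join two cliques of size $p=n/2$ by a $j$-regular bipartite graph, and take the cliques as the pieces. Then $\rho=j/p$, $h=j$ and $\Delta_{\max}\le2p$. For $\rho\ge2/\sqrt n$, the edge lasso therefore fails at SNR $\frac12\rho\sqrt{\log n}$. When $\rho$ is a small constant multiple of $1/\sqrt{\log n}$, this SNR is a positive constant. The filtered edge lasso succeeds at order $\sqrt{(\log n)/n}$.

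**The hypercube.** Let $V=\{0,1\}^p$ and $\beta_v=\delta v_i$ for an unknown coordinate $i$. The pieces have $\rho(A)\ge1/2$, so they fall outside the sufficient condition of [19]. Moreover, the only fixed partition that refines all $p$ candidate cuts consists of single vertices. By Proposition 5.5, the edge lasso fails at SNR $(\log2)/\sqrt{\log n}$.

Here $H(A)=1$, and the edge-isoperimetric inequality [10] gives $|\partial C|\ge|C|(p-\log_2|C|)$. For large $p$, condition (b) thus holds with $k=e^{c_0p/2}$. The filtered edge lasso is sparsistent at SNR $n^{-c'}$ for an absolute constant $c'>0$.

**Pendant cliques.** This example shows that the oracle term cannot be improved in general. For $m\ge2$, attach $m$ cliques $A_1,\dots,A_m$ of size $m$ to a central clique of size $m^2$, each by one edge. Then $n=2m^2$. Consider the signals $0,\delta1_{A_1},\dots,\delta1_{A_m}$.

Every piece has $\rho\le1/m$. This is immediate for $V$ and for $A_i$. For the piece $V\setminus A_i$, a set $C$ in (1) falls into one of three cases:

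- It misses the central clique, and $\operatorname{out}(C)=0$.
- It splits the central clique, and $\operatorname{in}(C)\ge m^2-1$ while $\operatorname{out}(C)\le1$.
- It contains the central clique. If it omits vertices from $j$ of the other pendant cliques, then it omits at most $jm$ vertices, and $\operatorname{in}(C)\ge j$.

The $\chi^2$ divergence of the uniform mixture of the nonzero signals from the zero signal is $(e^{m\delta^2/\sigma^2}-1)/m$. It tends to zero when $\delta/\sigma\le\sqrt{(\log m)/(2m)}$. No estimator is then uniformly sparsistent over this family, while Corollary 5.4 succeeds at a constant multiple of this SNR.

## 6 Discussion

For pieces without bottlenecks, weak signals can be localized exactly on any graph, with no spectral assumption. The oracle rate is statistically attainable for every fixed $\rho<1/4$, and we attain it in polynomial time for $\rho\le\sqrt{c/\log m}$. Between these ranges our bound interpolates. It permits a vanishing SNR once $\rho$ is a small multiple of $1/\sqrt{\log\log n}$ and $m/\log n\to\infty$.

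We have not proved that $e^{c/\rho^2}$ is the best possible in polynomial time. An efficient estimator with the oracle rate for larger $\rho$ would, however, have a consequence for graph partitioning without data. Suppose it recovers a two-piece partition with probability $1/2$ from $\beta=\delta1_A$, where $\delta=C\sigma\sqrt{(\log n)/n}$. By Cauchy–Schwarz applied to the likelihood ratio, it returns that partition from pure noise with probability at least $n^{-C^2}/4$. Repetition would then list the partition in randomized polynomial time.

For balanced pieces, our threshold corresponds to the $\sqrt{\log n}$ approximation factor of [2]. A recent preprint [17] reports that this factor is nearly tight for the underlying relaxation.

The constants here are far too large for practice. The conditions also exclude the usual signals on paths and planar grids, where $H(A)$ is of constant order along a boundary. Finding a practical algorithm with the same guarantee, and deciding whether the factor $\sqrt{\log n}$ is needed in the term involving $\rho$, remain open.

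## 7 Supplementary Material

We prove Proposition 5.2 by duality. A *configuration* on $C\subseteq V$ consists of Euclidean vectors $(x_v)_{v\in C}$ and a pseudometric $d$ on $C$ such that
$$\|x_v\|\le1,\qquad\big(\langle x_u,x_v\rangle\big)_{u,v}\preceq kI,\qquad d(u,v)\ge\|x_u-x_v\|^2 .$$
For a configuration, let $T$ be the sum of $d(u,v)$ over the edges of $G[C]$, and put
$$W=\{v\in C:\|x_v\|^2\ge\alpha/4\},\qquad N=|W|.$$
We also fix
$$a=\sqrt\alpha/4,\qquad r=a^2/4,\qquad K=16k/\alpha .$$

**Lemma 7.1.** *For every nonempty $C$ and every $\Lambda>0$, some configuration on $C$ satisfies*
$$\operatorname{val}_\Lambda(C)\le\alpha|C|/4+N-\Lambda T.$$

*Proof.* Dualize the last constraint of (3) for $G[C]$. This constraint is strictly feasible, so there is a multiplier $X\succeq0$ with
$$\operatorname{val}_\Lambda(C)=\inf_{s\ge0,\ 0\preceq Q\preceq I,\ f}\Big\{\operatorname{tr}X+\sum_vs_v(1-X_{vv})+\langle kI-X,Q\rangle-\langle X,L_f\rangle\Big\}.$$
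Finiteness forces $X_{vv}\le1$. Obtain $Y$ from $X$ by lowering all eigenvalues above $k$ to $k$. Then $0\preceq Y\preceq X$ and $Y\preceq kI$. Minimizing over $s$ and $Q$ gives
$$\operatorname{val}_\Lambda(C)=\operatorname{tr}Y-\max_f\langle X,L_f\rangle\le\operatorname{tr}Y-\max_f\langle Y,L_f\rangle .$$

Write $Y$ as the Gram matrix of vectors $x_v$. By linear programming duality, the last maximum equals $\Lambda\sum_e\ell_e$ for some edge lengths $\ell\ge0$ under which every path from $u$ to $v$ has length at least $\|x_u-x_v\|^2$.

Let $d$ be the shortest-path distance truncated at $4$, with distance $4$ between components. This defines a configuration with $T\le\sum_e\ell_e$. Finally, $\operatorname{tr}Y\le\alpha|C|/4+N$. □

**Lemma 7.2.** *In any configuration, for each $v\in W$ at most $K$ vertices $u\in C$ satisfy $\|x_u-x_v\|\le a$. Consequently, a closed $d$-ball of radius $r$ contains at most $K$ points of $W$. If its center is in $W$, it contains at most $K$ points of $C$.*

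*Proof.* For $v\in W$ we have $\|x_v\|\ge2a$, so each such $u$ has $\langle x_u,x_v\rangle\ge\|x_v\|^2/2$. The bound on the Gram matrix gives $\sum_u\langle x_u,x_v\rangle^2\le k\|x_v\|^2$. There are therefore at most $4k/\|x_v\|^2\le K$ such vertices. For the remaining claims, note that any two points of a $d$-ball of radius $r$ have vectors within distance $2\sqrt r=a$. □

The next lemma is a version of the structure theorem of [2, 12], with the dependence on $K$ noted in [15, Theorem 3.7]. As in [16], the pseudometric need not equal the squared Euclidean distance. We give a full proof, adapting the argument of Barak and Steurer presented in [18].

**Lemma 7.3.** *There is an absolute constant $c_1>0$ such that every configuration on a connected set $A$ with $N\ge2K$ satisfies*
$$T\ge\frac{c_1\,\phi(A)\,N}{\sqrt{\log K}}.$$

*Proof.* Put
$$a_0=a/512,\qquad J=\lfloor\sqrt{2\log K}\rfloor+1,\qquad\zeta=a_0^2/J.$$
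Let $\Gamma$ be the graph on $W$ joining distinct vertices at $d$-distance at most $\zeta$. Let $\gamma$ be a standard Gaussian vector, and set $\pi_v=\langle\gamma,x_v\rangle$. Among the edges of $\Gamma$ with $|\pi_u-\pi_v|\ge a/4$, choose a maximal matching $M$ greedily in a fixed order. The matching is unchanged when $\gamma$ is replaced by $-\gamma$.

*The matching is small.* We show that $\mathbb E|M|<N/64$. For $v\in W$ and $0\le j\le J$, define
$$F_v^j=\max\{\pi_u-\pi_v:\ u\text{ is within }j\text{ steps of }v\text{ in }\Gamma\}.$$
Every $u$ in this maximum satisfies $\|x_u-x_v\|^2\le d(u,v)\le a_0^2$. Hence $F_v^j$ is an $a_0$-Lipschitz function of $\gamma$, and the Gaussian Poincaré inequality gives $\operatorname{Var}F_v^j\le a_0^2$. By Lemma 7.2, the maximum has at most $K$ terms, so
$$\mathbb EF_v^J\le a_0\sqrt{2\log K}<a_0J.\tag{7}$$

Let $\chi_v$ be $1$ if $v$ is the end of a matched edge with the larger projection, $-1$ if it is the other end, and $0$ if it is unmatched. If $\chi_v=-1$ and $v$ is matched to $w$, then $F_v^{j+1}\ge F_w^j+a/4$. For all other vertices, use $F_v^{j+1}\ge F_v^j$. Summing gives
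$$\sum_vF_v^{j+1}\ge\sum_vF_v^j+\sum_v\chi_vF_v^j+\frac a4|M|.$$
The variable $\chi_v$ is odd in $\gamma$ and bounded by one. It therefore has mean zero, and $|\mathbb E\chi_vF_v^j|\le a_0$.

If $\mathbb E|M|\ge N/64$, each step would increase $\mathbb E\sum_vF_v^j$ by at least $N(a/256-a_0)=Na_0$. Since $F_v^0=0$, this contradicts (7).

*A small matching leaves two separated sets.* By Lemma 7.2 and $N\ge2K$, at least $N^2/2$ ordered pairs in $W$ have $\|x_u-x_v\|>a$. Each such pair satisfies $|\pi_u-\pi_v|\ge a/2$ with probability at least $1/2$.

Let $\mu$ be a median of $(\pi_v)_{v\in W}$, and let $U=\{v\in W:|\pi_v-\mu|\ge a/4\}$. A pair with $|\pi_u-\pi_v|\ge a/2$ has a member in $U$. Thus $2N\,\mathbb E|U|\ge N^2/4$, or $\mathbb E|U|\ge N/8$.

Suppose that at least half of $U$ lies above $\mu$; the other case is symmetric. Let $S_1$ be the unmatched vertices of $U$ above $\mu$. Let $S_2$ be the unmatched vertices of $W$ with $\pi_v\le\mu$. Both sets have size at least $|U|/2-2|M|$. By maximality of $M$, no edge of $\Gamma$ joins them.

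If both are nonempty, then for each $\theta\in[0,\zeta]$ the set $\{v\in A:d(v,S_1)\le\theta\}$ contains $S_1$ and avoids $S_2$. It cuts at least $\phi(A)\min\{|S_1|,|S_2|\}$ edges of $G[A]$. An edge $uv$ is cut for a set of $\theta$ of length at most $d(u,v)$. Integrating over $\theta$ gives
$$T\ge\zeta\,\phi(A)\big(|U|/2-2|M|\big).$$
This also holds when either set is empty, since the right side is then nonpositive. Taking expectations gives $T\ge\zeta\phi(A)N/32$, as required. □

*Proof of Proposition 5.2.* Take $c_0$ small enough that $k/c_0\ge8K/\alpha$. In each case we find a threshold $\Lambda_0$ such that (4) holds for every $\Lambda\ge\Lambda_0$.

**Case (a).** We may assume $c_1\le1$. Put $\Lambda_0=\sqrt{\log K}/(c_1\phi(A))$. By Lemma 7.3, every configuration on $A$ has $N-\Lambda T\le2K$. Lemma 7.1 then gives $\operatorname{val}_\Lambda(A)\le\alpha|A|/2$.

If $C\subseteq A$ and $|C|>|A|/2$, apply Lemma 3.1 within the graph $G[A]$ to obtain
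$$\operatorname{val}_\Lambda(C)\le\operatorname{val}_\Lambda(A)+4\Lambda\operatorname{in}(C)\le\alpha|C|+4\Lambda|\partial C|.$$
If $|C|\le|A|/2$, then $\operatorname{val}_\Lambda(C)\le|C|\le\Lambda\operatorname{in}(C)$, because $\Lambda\phi(A)\ge1$.

**Case (b).** Put $\Lambda_0=2(1+\log 2K)/(r\phi_K(A))$, and fix a configuration on $C\subseteq A$. We use the random partition of [3]. Draw $\theta$ uniformly from $[0,r]$, and independently order $W$ uniformly at random. Assign each $u\in C$ to the first $z\in W$ with $d(u,z)\le\theta$, if one exists. The resulting clusters are disjoint and cover $W$. Each has size at most $K$, by Lemma 7.2.

Fix an edge $uv$ of $G[C]$. List the points $z\in W$ with $m_z:=\min\{d(u,z),d(v,z)\}\le r$ in nondecreasing order of $m_z$. There are at most $2K$ of them. The edge leaves a cluster only if the first point in the random order that captures either end captures exactly one end.

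For the $i$th listed point $z$ to do this, we need $\theta\in[m_z,m_z+d(u,v))$. The point must also precede the $i-1$ earlier listed points in the random order. This has probability at most $d(u,v)/(ri)$.

Summing over $i$ and over edges, and counting the boundaries of the clusters in $G$, we get
$$\phi_K(A)\,N\le\mathbb E\sum_{\text{clusters }S}|\partial S|\le\frac{2(1+\log2K)}{r}\,T+|\partial C|.$$
Hence $N\le\Lambda T+\Lambda|\partial C|$, and Lemma 7.1 gives (4).

**Case (c).** Put $\Lambda_0=2\kappa(A)\sqrt{2K}/r$, and fix a configuration on $C\subseteq A$. Define an $A\times A$ matrix by
$$B_{uz}=\big(1-d(u,z)/r\big)_+\qquad\text{for }u\in C,\ z\in W,$$
with all other entries zero. By Lemma 7.2, each row and each column has at most $K$ nonzero entries. Since $L_A^\dagger L_A=I-1_A1_A^\top/|A|$,
$$\langle D_AL_A^\dagger,\,D_AB\rangle=\operatorname{tr}(L_A^\dagger L_AB)\ge N-\frac{NK}{|A|}\ge\frac N2 .$$

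The row of $D_AB$ for an edge $uv$ inside $C$ has norm at most $\sqrt{2K}\,d(u,v)/r$. For an edge between $C$ and $A\setminus C$, the norm is at most $\sqrt K$. All other rows vanish. Applying Cauchy–Schwarz row by row gives
$$N\le2\kappa(A)\sqrt{2K}\,\big(T/r+\operatorname{in}(C)\big)\le\Lambda T+\Lambda|\partial C|.$$
Again Lemma 7.1 gives (4).

**Choice of scale.** Let $\Lambda_A$ be the smallest integer power of two that is at least $\Lambda_0$. Since $K$ is a constant multiple of $k$ and $\phi_K(A)\ge\phi_{k/c_0}(A)$, the relevant hypothesis gives
$$\Lambda_AH(A)\le2\Lambda_0H(A)\le\alpha$$
when $c_0$ is small enough.

It remains to check that $\Lambda_A\in\mathcal L$. As $A$ is connected and $K<|A|$, both $\phi(A)$ and $\phi_K(A)$ lie in $[1/n,n]$. We also have $1/n\le\kappa(A)\le\sqrt n$. The lower bound follows from $\|L_A\|\le n$. For the upper bound, the row $L_A^\dagger(1_u-1_v)$ has mean zero, and its range is the effective resistance across the edge $uv$, which is at most one.

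Thus $1/n\le\Lambda_0\le C_1n^2$ for an absolute constant $C_1$. Since $n\ge2/c_0$, taking $c_0\le1/C_1$ ensures $\Lambda_A\le n^3$. □
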